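# When Is Weighted Bootstrapping Optimal for Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted bootstrapping (WB) explores by giving each past observation an independent random weight and label. It is known to coincide with Thompson sampling (TS) for Bernoulli and Gaussian rewards. We determine every natural exponential family on the line for which some choice of weights and labels does as well. Some WB scheme attains the Lai–Robbins bound if and only if the reward variance is a polynomial of degree at most three in the mean, which leaves twelve families. Some WB scheme equals TS if and only if the degree is at most two, which leaves six. All our schemes are explicit. For the hyperbolic secant family, the scheme couples an exponential weight with Lévy's stochastic area. We also show that the equivalence to TS cannot extend to logistic regression.

## 1 Introduction

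In a multi-armed bandit, an agent repeatedly pulls one of several arms and sees only the reward of that arm. To find the best arm, it must sometimes pull arms that look worse. Lai and Robbins [1] computed how many such pulls are unavoidable. Thompson sampling, which acts greedily on a posterior sample, matches their bound in one-parameter exponential families [2, 3].

Bootstrapping replaces the posterior sample by a point estimate fitted to randomly perturbed data [4, 5, 6]. Vaswani et al. [7] proposed weighted bootstrapping, which transforms each observation independently at random. They showed that exponential weights reproduce TS for Bernoulli and categorical rewards, and that additive Gaussian noise does so for Gaussian rewards. Versions of these identities also appear in [8, 9].

Later perturbation schemes achieve logarithmic regret for broad classes of rewards, without matching the Lai–Robbins constant [10, 11, 12]. Riou and Honda [13] proved that exponential weights are optimal when the rewards are known only to be bounded. That benchmark allows more regret than the parametric one. To our knowledge, no earlier work asks which reward families admit an optimal transformation, or exhibits a family that admits none.

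In this work, we answer this question for all natural exponential families on the line. The answer depends only on the function $V$ that maps the mean of the reward to its variance.

| What the scheme may randomize | An optimal scheme exists if and only if | Families, up to affine maps |
|---|---|---|
| Weights only | the reward takes two values | Bernoulli |
| Labels only | $V$ is a polynomial of degree $\le 1$ | Gaussian, Poisson |
| Both, without bias | $V$ is a polynomial of degree $\le 2$ | the six of Morris [14] |
| Both | $V$ is a polynomial of degree $\le 3$ | the twelve of Letac and Mora [15] |

We prove the impossibility statements in Section 3. In Section 4, we construct the optimal schemes and show that the third row also lists the families for which WB can equal TS. In Section 5, we apply the results to two reward distributions from the experiments of [7], and then consider logistic regression.

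## 2 Background

### 2.1 Bandits Framework

Let $\nu$ be a measure on $\mathbb R$ that is not concentrated at a point, and let $\kappa(\theta)=\log\int e^{\theta y}\nu(dy)$. We assume that the interior $\Theta$ of $\{\kappa<\infty\}$ is non-empty. For $m\in M=\kappa'(\Theta)$, let $P_m$ be the distribution with mean $m$ and density
$$p_m(y)=\exp\big(\theta_m y-\kappa(\theta_m)\big).$$
We write $\mathbb E_m$ for expectation when $y\sim P_m$, and $\mathrm{KL}(\mu,m)=\mathbb E_\mu\log(p_\mu/p_m)$. "Almost every $y$" refers to $\nu$.

Arm $j$ yields i.i.d. rewards from $P_{\mu_j}$, and $N_j(T)$ counts its pulls in $T$ rounds. An algorithm is *optimal* on an instance if, for every arm with $\mu_j<\mu^*=\max_i\mu_i$,
$$\limsup_{T\to\infty}\frac{\mathbb E[N_j(T)]}{\log T}\le\frac1{\mathrm{KL}(\mu_j,\mu^*)}.$$
It is optimal for the family if this holds on every instance.

### 2.2 Variance Functions

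The variance function $V(m)=\kappa''(\theta_m)$ is analytic on $M$. We use two classifications, both stated up to an affine change of the reward.

Morris [14] showed that if $V$ is a polynomial of degree at most two, then $V(m)=r\,v(m/r)$, where $r>0$ and $v$ is one of the six functions in Table 1. In the binomial case, $r$ is an integer.

Letac and Mora [15] showed that if $V$ has degree three, then it is one of the six functions in Table 2. In that case $M=(0,\infty)$, and the support is an unbounded subset of $[0,\infty)$.

### 2.3 Weighted Bootstrapping for Bandits

A *WB scheme* assigns to each reward $y$ the law of a random pair $(A,B)\in\mathbb R\times[0,\infty)$. Here $B$ is the weight and $A/B$ is the new label. The scheme also specifies the law of a pair $(A_0,B_0)\in\mathbb R\times[0,\infty)$, which collects the pseudo-examples.

In each round, for each arm with rewards $y_1,\dots,y_n$, the algorithm draws fresh independent pairs and computes the *bootstrap sample*
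$$\tilde X=\frac{A_0+A_1+\dots+A_n}{B_0+B_1+\dots+B_n}. \tag{1}$$
It then pulls the arm with the largest sample. When $\tilde X\in M$, it is the mean of the model that maximizes the bootstrapped log-likelihood $\sum_i[A_i\theta-B_i\kappa(\theta)]$.

We read $a/0$ as $\pm\infty$ according to the sign of $a$. Ties and $0/0$ may be resolved arbitrarily, and a fixed number of initial rounds may be used for forced exploration. The scheme does not depend on $T$. We make two standing assumptions.

1. For every $m$, when $y\sim P_m$, the variables $A$ and $B$ have finite variance and $\mathbb E_mB>0$. The variables $A_0$ and $B_0$ are integrable.
2. The large-sample limit $\phi(m)=\mathbb E_mA/\mathbb E_mB$ of (1) is strictly increasing, so that it ranks the arms correctly.

The scheme is *unbiased* if $\phi(m)=m$. The schemes of [7] are $(A,B)=(wy,w)$ with $w\sim\mathrm{Exp}(1)$ and $(A,B)=(y+w,1)$ with $w\sim N(0,1)$. Perturbed-history exploration [11] with an integer scale $a$ is the biased scheme $(y+\mathrm{Bin}(a,1/2),\,1+a)$.

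## 3 Limits of Weighted Bootstrapping

The law of $(A,B)$ may depend on $y$ in any way, and may be designed with full knowledge of the family. The following theorem shows that this freedom is rarely enough.

**Theorem 1.** *Suppose that a WB scheme is optimal on all two-armed instances with means in some non-empty open subinterval of $M$. Then $V$ is a polynomial of degree at most three. Moreover:*

*(a) if the scheme is unbiased, the degree is at most two;*

*(b) if $B$ is a constant, the degree is at most one;*

*(c) if $A=yB$, the reward takes only two values.*

*Proof.* The full proof is in Appendix A. Fix $m$ and let $\Lambda_y(u)=\log\mathbb E[e^{u(A-\phi(m)B)}\mid y]$. For the best arm to recover quickly from an unlucky history, we need $\mathbb E_me^{-\Lambda_y(u)}\le1$ (Lemma 2). For an arm with mean $\mu<m$ to be abandoned quickly, we need $-\mathbb E_\mu\Lambda_y(u)\ge \mathrm{KL}(\mu,m)$ for some $u$ (Lemma 3).

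Both inequalities can hold only if $\Lambda_y(u)=\log(p_m(y)/p_\mu(y))$ (Lemma 4). Letting $\mu\uparrow m$ shows that the conditional mean and covariance of $(A,B)$ are affine in $y$, which makes $V$ cubic (Lemma 5). In the unbiased case, the constraint $B\ge0$ removes the cubic term (Lemma 6). ∎

In particular, perturbing only the labels is never optimal for Bernoulli rewards, and reweighting alone is never optimal for Gaussian or Poisson rewards. Next, we show that every case left open by Theorem 1 is attained.

## 4 Optimal Weighted Bootstrapping

### 4.1 Procedure

Let $\Gamma_t$ and $\Gamma'_t$ denote independent gamma variables with shape $t$ and scale one, with $\Gamma_0=\Gamma'_0=0$. Given $\Gamma_t$, define $L_t$ by
$$\mathbb E\big[e^{i\omega L_t}\mid\Gamma_t\big]=\Big(\frac{\omega}{\sinh\omega}\Big)^{t}e^{-\Gamma_t(\omega\coth\omega-1)}. \tag{2}$$
Appendix B.1 constructs $L_t$ as a series. For $t=1$, equation (2) is Lévy's formula [16]: if $W$ is a planar Brownian motion, we may take
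$$\Gamma_1=\tfrac12\|W(1)\|^2,\qquad L_1=\int_0^1(W_1\,dW_2-W_2\,dW_1).$$
See [17] for related laws. Table 1 defines six random pairs, each indexed by $(s,t)$ with $t\ge0$.

**Table 1.** The six basic pairs.

| Family | $v(x)$ | Range $\Phi$ of $x$ | Range of $s$ | $(A_{s,t},B_{s,t})$ | $f_{s,t}(x)$ | $\gamma(x)$ |
|---|---|---|---|---|---|---|
| Gaussian | $1$ | $\mathbb R$ | $\mathbb R$ | $(N(s,t),\,t)$ | $e^{sx-tx^2/2}$ | $1$ |
| Poisson | $x$ | $(0,\infty)$ | $[0,\infty)$ | $(\Gamma_s,\,t)$ | $x^se^{-tx}$ | $1/x$ |
| Binomial | $x(1-x)$ | $(0,1)$ | $[0,t]$ | $(\Gamma_s,\,\Gamma_s+\Gamma'_{t-s})$ | $x^s(1-x)^{t-s}$ | $1/v(x)$ |
| Negative binomial | $x(1+x)$ | $(0,\infty)$ | $[0,\infty)$ | $(\Gamma_s,\,\Gamma'_t)$ | $x^s(1+x)^{-s-t}$ | $1/x$ |
| Gamma | $x^2$ | $(0,\infty)$ | $[0,\infty)$ | $(s,\,\Gamma_t)$ | $x^{-t}e^{-s/x}$ | $1/x$ |
| Hyperbolic secant | $1+x^2$ | $\mathbb R$ | $\mathbb R$ | $(s+L_t,\,\Gamma_t)$ | $e^{s\arctan x}(1+x^2)^{-t/2}$ | $v(x)^{-1/2}$ |

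In every row, $\log f_{s,t}$ is linear in $(s,t)$ and
$$\partial_x\log f_{s,t}(x)=\frac{s-tx}{v(x)}. \tag{3}$$
In the last row, let $\xi$ be an independent logistic variable with scale $1/\pi$. Its characteristic function is $\omega/\sinh\omega$. In the other rows, let $\xi=0$.

**Proposition 1.** *In each row, $(A_{s,t},B_{s,t})$ has mean $(s,t)$, and adding independent pairs adds their indices. If $(s,t)$ is in the interior of its range, then $(A_{s,t}+\xi)/B_{s,t}$ has a density proportional to $f_{s,t}\,\gamma$ on $\Phi$.*

The first five rows are textbook identities. The last is proved in Appendix B.1. It represents the Pearson type IV law as a ratio of sums; see [18] for other ways to sample this law.

For a given reward family, we now choose a row of Table 1 and two affine functions $s(y)$ and $t(y)$. A quadratic family with $V(m)=r\,v(m/r)$ uses its own row and $(s(y),t(y))=(y,r)$. A cubic family uses Table 2.

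**Table 2.** The cubic families, with $r,a>0$.

| Family | $V(m)$ | $v(x)$ | $(s(y),t(y))$ |
|---|---|---|---|
| Inverse Gaussian | $m^3/r$ | $1$ | $(-r,\;ry)$ |
| Abel | $m(1+m/r)^2$ | $x$ | $(y,\;y+r)$ |
| Takács | $m(1+\frac mr)(1+\frac{(1+a)m}{ar})$ | $x(1+x)$ | $(y,\;a(y+r))$ |
| Ressel | $\frac{m^2}{r}(1+\frac mr)$ | $x^2$ | $(y,\;y+r)$ |
| Strict ($b=0$) and large ($b>0$) arcsine | $m\,\frac{m^2+(r+bm)^2}{r^2}$ | $1+x^2$ | $(-r-by,\;y)$ |

The scheme is
$$(A,B)=\big(A_{s(y),t(y)},\,B_{s(y),t(y)}\big),\qquad (A_0,B_0)=\big(A_{1,2}+\xi,\,B_{1,2}\big). \tag{4}$$
For the quadratic families, we also divide all weights by $r$. This does not change the actions, and it gives $\mathbb E[(A,B)\mid y]=(y,1)$. If the reward is changed to $\alpha y+\beta$, each pair is changed to $(\alpha A+\beta B,B)$.

### 4.2 Optimality and Equivalence to Thompson Sampling

**Theorem 2.** *If $V$ is a polynomial of degree at most three, then scheme (4) is optimal for the family, with any number of arms. If the degree is at most two, the scheme is unbiased and $\tilde X$ is an exact posterior sample of the mean under a proper prior with full support.*

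*Proof.* The full proof is in Appendix B.2. The functions $s$ and $t$ are chosen so that $f_{s(y),t(y)}(x)$ is the likelihood in the coordinate $x=s(m)/t(m)$. For a quadratic family, this coordinate covers all of $\Phi$, so Proposition 1 yields a posterior. For a cubic family, it covers only part of $\Phi$, and the sample may correspond to no distribution in the family. Lemma 7 shows that such samples do not affect optimality. ∎

Scheme (4) has constant weights for Gaussian and Poisson rewards. For Bernoulli rewards, it is the scheme of [7] with one positive and one negative pseudo-example. Theorems 1 and 2 therefore establish all four rows of the table in Section 1.

We say that a scheme *equals TS* if there is a proper prior with full support on $M$ such that, for every $n$ and almost all $y_1,\dots,y_n$, the sample (1) has the posterior law of the mean.

**Theorem 3.** *Some WB scheme equals TS if and only if $V$ is a polynomial of degree at most two.*

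*Proof.* Theorem 2 gives sufficiency. Conversely, a scheme that equals TS is optimal by Lemma 7. Under $P_m$, its sample tends to $\phi(m)$ by the law of large numbers, and to $m$ by Lemma 7. The scheme is thus unbiased, and Theorem 1(a) applies. ∎

Improper priors add no further families. If the posterior is proper after $n_0$ observations, we can absorb $n_0$ typical observations into $(A_0,B_0)$ and apply Theorem 3.

## 5 Examples

### 5.1 Bandit Setting

The experiments in [7] include truncated normal rewards and $\mathrm{Beta}(\mu,1-\mu)$ rewards. These fall on opposite sides of the classification.

Normal distributions with a fixed scale, truncated to $[0,1]$, form a natural exponential family with bounded, continuous support. Among the twelve families, only the binomial has bounded support. Hence no WB scheme is optimal for truncated normal rewards, although exact TS is.

For $y\sim\mathrm{Beta}(\mu,1-\mu)$, put $z=\frac1\pi\log\frac y{1-y}$ and $\theta=\pi(\mu-\frac12)$. The likelihood is proportional to $e^{\theta z}\cos\theta$, so $z$ belongs to the hyperbolic secant family [14]. Let $(w_i,\ell_i)$, for $0\le i\le n$, be independent copies of $(\Gamma_1,L_1)$. By Proposition 1 with $t=n+1$,
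$$\tilde\mu=\frac12+\frac1\pi\arctan\frac{\sum_{i=1}^nz_i+\sum_{i=0}^n\ell_i+\xi}{\sum_{i=0}^nw_i}$$
is an exact posterior sample under the uniform prior on $\mu$. The weights $w_i$ are the exponential weights of [7], and each now comes with its own Lévy area.

### 5.2 Contextual Bandit Setting

The Gaussian equivalence in [7] continues to hold with features. The Bernoulli equivalence does not, and no other unbiased transformation restores it.

Consider logistic regression on $\mathbb R^2$ with feature vectors $e_1$, $e_2$ and $e_1+e_2$. Let each observation $(\mathbf x,y)$ contribute
$$A\langle\mathbf x,\beta\rangle-B\log(1+e^{\langle\mathbf x,\beta\rangle})$$
to the bootstrapped log-likelihood. The pairs $(A,B)$ are independent, with $B\ge0$, mean $(y,1)$ and finite variance. Their law may depend on $(\mathbf x,y)$. We allow finitely many pseudo-examples of the same form, at arbitrary features.

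**Proposition 2.** *There is no prior with a continuous positive density under which the maximizer has the posterior law for every data set.*

The proof is in Appendix C.

## 6 Discussion

We showed that the variance function determines what weighted bootstrapping can achieve. The Bernoulli and Gaussian equivalences are two of exactly six, and six more families admit an optimal scheme only if it is biased.

Several questions remain. Theorem 1 rules out the Lai–Robbins constant, but does not say how closely WB can approach it in the other families. Our proof also requires independent, non-negative weights, so it covers neither sampling with replacement nor the Gaussian weights of [12]. Finally, the categorical equivalence in [7] suggests looking for a classification of multivariate families.

## A Proof for Theorem 1

Throughout this section, the scheme is optimal and all means lie in the open interval of Theorem 1. We draw the reward sequence of each arm in advance.

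Fix $m$, and let $x=\phi(m)$, $Z=A-xB$ and $Z_i=A_i-xB_i$. The sample (1) is above $x$ if $Z_0+\dots+Z_n>0$, and below $x$ if this sum is negative. The mean $\mathbb E_\mu Z=(\phi(\mu)-x)\mathbb E_\mu B$ has the sign of $\mu-m$. For $u\ge0$, define
$$\Lambda_y(u)=\log\mathbb E[e^{uZ}\mid y]\in(-\infty,\infty],\qquad U=\{u\ge0:\mathbb Ee^{uZ_0}<\infty\}.$$
The function $\Lambda_y$ is convex, left-continuous and lower semicontinuous, and $\Lambda_y(u)\ge u\,\mathbb E[Z\mid y]$.

**Lemma 1.** *In a two-armed instance with distinct means, both arms are almost surely pulled infinitely often.*

*Proof.* This holds for the better arm, since otherwise the regret is linear. Suppose that, with positive probability, the worse arm is pulled at most $k$ times. This event involves only the first $k$ rewards of that arm, and all the laws $P_\mu$ are equivalent. It therefore keeps positive probability when we raise the mean of that arm above the other. The regret on the new instance is linear, a contradiction. ∎

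The next lemma adapts the "bad history" argument of [7].

**Lemma 2 (Enough exploration).** *If $u\in U$ and $\Lambda_y(u)<\infty$ for almost every $y$, then $\mathbb E_me^{-\Lambda_y(u)}\le1$.*

*Proof.* Suppose not. For large $b$, the set $\mathcal Y=\{y:|y|\le b,\ |\Lambda_y(u)|\le b\}$ satisfies $\mathbb E_m[e^{-\Lambda_y(u)};\mathcal Y]>1$. By continuity, there is $\mu_1>m$ with
$$\rho=\mathbb E_{\mu_1}[e^{-\Lambda_y(u)};\mathcal Y]>1.$$
Take $\mu_2\in(m,\mu_1)$, and let $y_1,y_2,\dots$ be the rewards of arm 1.

For arm 2, let $H_k$ be the probability that $Z_0+\dots+Z_k\le0$, given its rewards. The Hsu–Robbins theorem [19] states that, for i.i.d. variables with finite variance, the probabilities that the $k$-th average misses the mean by $\varepsilon$ are summable in $k$. Since $\mathbb E_{\mu_2}Z>0$ and $Z_0$ is integrable, it gives $\sum_k\mathbb EH_k<\infty$.

Using this and Lemma 1, choose $k_0$, then a round $\tau$ after forced exploration, then $C\ge1$, so that each of the events
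$$\sum_{k\ge k_0}H_k\le\frac14,\qquad N_2(\tau)\ge k_0,\qquad \mathbb E[e^{uZ_0}]\prod_{i\le\tau}e^{\Lambda_{y_i}(u)}\le C$$
has probability at least $3/4$. Their intersection $\mathcal E$ has probability at least $1/4$. It is independent of
$$R_n=\prod_{i=\tau+1}^{\tau+n}e^{-\Lambda_{y_i}(u)}\,\mathbb I\{y_i\in\mathcal Y\},$$
which satisfies $\mathbb ER_n=\rho^n$ and $R_n\le e^{bn}$. Let $\ell=\lfloor R_n/(4C)\rfloor$.

Condition on all rewards and on the history up to pull $\tau+n$ of arm 1. Assume that $\mathcal E$ holds and $R_n>0$. By Markov's inequality, until arm 1 is pulled again, each of its samples is below $x$ except with probability $C/R_n$. Summing over the first round in which either sample falls on the wrong side of $x$, the next $\ell$ rounds all go to arm 2 with probability at least
$$1-\frac{\ell C}{R_n}-\sum_{k\ge k_0}H_k\ge\frac12.$$

In that case $N_2(T)\ge\ell$ for $T=\tau+n+\lceil e^{bn}\rceil$. Indeed, either $N_1(T)\le\tau+n$, or these $\ell$ rounds are over by round $T$. Hence
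$$\mathbb E[N_2(T)]\ge\frac18\Big(\frac{\rho^n}{4C}-1\Big).$$
Since $\log T=O(n)$, this contradicts optimality. ∎

**Lemma 3 (Not too much exploration).** *Let $\mu<m$ and $\bar\Lambda(u)=\mathbb E_\mu\Lambda_y(u)$. The interval $U_\mu=\{u\in U:\bar\Lambda(u)\le0\}$ is bounded, and $\inf_U\bar\Lambda\le-\mathrm{KL}(\mu,m)$.*

*Proof.* The function $\bar\Lambda$ is convex, and it is lower semicontinuous by Fatou's lemma.

*Step 1: boundedness.* Suppose that $U_\mu=[0,\infty)$, so that Lemma 2 applies to every $u$. As $u\to\infty$, the ratio $\Lambda_y(u)/u$ increases to the conditional essential supremum $z(y)$ of $Z$.

Where $z(y)<0$, we have $e^{-\Lambda_y(u)}\to\infty$. Lemma 2 and Fatou's lemma thus give $z\ge0$ almost everywhere. Also, $z>0$ on a set of positive measure, because $\mathbb E_{m'}Z>0$ for $m'>m$. Hence $\bar\Lambda(u)/u\to\mathbb E_\mu z>0$, a contradiction.

*Step 2: truncation.* Suppose that $I=-\inf_U\bar\Lambda<\mathrm{KL}(\mu,m)$, and fix $I<c_1<c<\mathrm{KL}(\mu,m)$. We choose $\bar u$ with $\bar\Lambda>-c_1$ on $[0,\bar u]$, as follows.

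- If $\bar\Lambda$ is positive somewhere in $U$, let $\bar u$ be such a point.
- Otherwise $U$ is bounded, by Step 1. Convexity gives $\bar\Lambda(\sup U)\ge-I$, so lower semicontinuity lets us take $\bar u>\sup U$.

Define $\Lambda_{h,y}$ and $\bar\Lambda_h$ with $\min(Z,h)$ in place of $Z$. The function $\bar\Lambda_h$ is finite and continuously differentiable on $[0,\infty)$, with $\bar\Lambda_h'(0)<0$. It increases to $\bar\Lambda$ as $h\to\infty$. By compactness, we can fix $h$ so that $\bar\Lambda_h>-c_1$ on $[0,\bar u]$. In the first case above, we also arrange that $\bar\Lambda_h(\bar u)>0$.

Let $u\ge0$, $a=\bar\Lambda_h'(u)$ and $\eta>0$. For almost every reward sequence from $P_\mu$ and all large $k$,
$$\mathbb P\big(Z_1+\dots+Z_k>k(a-\eta)\mid y_1,\dots,y_k\big)\ge e^{k(\bar\Lambda_h(u)-ua-\eta)}. \tag{5}$$
To see this, exponentially tilt the conditional law of each truncated variable with parameter $u$. Under the tilted joint law, these variables are i.i.d. with mean $a$. By the strong law and Fubini's theorem, their average lies within any $\eta'>0$ of $a$ with conditional probability tending to one. On that event, the density of the original law with respect to the tilted law is at least $\exp(\sum_i\Lambda_{h,y_i}(u)-uk(a+\eta'))$. The strong law for this sum gives (5) when $\eta'$ is small.

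*Step 3: the sampling probability.* Let $G_k=\mathbb P(Z_0+\dots+Z_k>0\mid y_1,\dots,y_k)$. We claim that there are an infinite deterministic set $\mathcal N\subset\mathbb N$ and an almost surely finite $k_0$ such that
$$G_k\ge e^{-cn}\quad\text{whenever } n\in\mathcal N \text{ and } k_0\le k\le n. \tag{6}$$

Suppose first that $\bar\Lambda_h'(\bar u)>0$. Choose $u\le\bar u$ at which $a=\bar\Lambda_h'(u)$ is positive and so small that $\bar\Lambda_h(u)-ua-a/2>-c_1$. Then (5) with $\eta=a/2$ gives, for large $k$,
$$G_k\ge e^{-c_1k}\,\mathbb P(Z_0\ge-ka/2)\ge e^{-ck}.$$

Suppose next that $a=\bar\Lambda_h'(\bar u)\le0$. Then $\bar\Lambda_h(\bar u)\le0$, so $\bar u>\sup U$. Hence $\mathbb P(Z_0>z)\ge e^{-\bar uz}$ for arbitrarily large $z$. For such $z$, put $n=\lfloor z/(\eta-a)\rfloor$. Convexity gives $\bar\Lambda_h(\bar u)-\bar ua\le0$. So for $k_0\le k\le n$, inequality (5) yields
$$G_k\ge e^{-\bar u(\eta-a)(n+1)}\,e^{n(\bar\Lambda_h(\bar u)-\bar ua-\eta)}\ge e^{-n(c_1+(\bar u+1)\eta)-\bar u(\eta-a)}.$$
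Taking $\eta$ small and then $z$ large proves (6).

*Step 4: the number of pulls.* Choose $\mu_1\in(\mu,m)$ and $c'$ with $c<c'<\mathrm{KL}(\mu,\mu_1)$. Consider the instance with means $\mu_1$ and $\mu_2=\mu$, and condition on all rewards. Since $\mathbb E_{\mu_1}Z<0$, we can increase $k_0$ so that, once arm 1 has at least $k_0$ pulls, its sample is below $x$ with probability at least $1/2$.

By Lemma 1, both arms have $k_0$ pulls after an almost surely finite time. From then on, for $n\in\mathcal N$, arm 2 is pulled with probability at least $e^{-cn}/2$ per round until it has $n$ pulls. This takes at most $2ne^{cn}$ further rounds in expectation.

For $T=\lceil e^{c'n}\rceil$, it follows that $\mathbb P(N_2(T)\ge n)\to1$ along $\mathcal N$. Thus $\limsup\mathbb E[N_2(T)]/\log T\ge1/c'$, which contradicts optimality. ∎

**Lemma 4 (Rigidity).** *For every $\mu<m$, there is $u>0$ such that $\Lambda_y(u)=\log(p_m(y)/p_\mu(y))$ for almost every $y$.*

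*Proof.* By Lemma 3 and lower semicontinuity, some $u>0$ in the closure of $U_\mu$ satisfies $\bar\Lambda(u)\le-\mathrm{KL}(\mu,m)$. Lemma 2 applies on $[0,u)$. Its conclusion extends to $u$ by left-continuity and Fatou's lemma.

The variable $R=e^{-\Lambda_y(u)}p_m(y)/p_\mu(y)$ therefore satisfies $\mathbb E_\mu R\le1$ and $\mathbb E_\mu\log R\ge0$. Since $\log R\le R-1$, with equality only at $1$, we get $R=1$ almost surely. ∎

**Lemma 5 (Moments).** *The functions $s(y)=\mathbb E[A\mid y]$, $t(y)=\mathbb E[B\mid y]$ and $\Sigma(y)=\mathrm{Cov}[(A,B)\mid y]$ agree almost everywhere with affine functions, which we denote by the same letters. The constant $D=s't-st'$ is non-zero, and*
$$D^2V(m)=t(m)^2\Sigma_{AA}(m)-2s(m)t(m)\Sigma_{AB}(m)+s(m)^2\Sigma_{BB}(m). \tag{7}$$

*Proof.* Let $\delta=\theta_m-\theta_\mu$ decrease to zero along a sequence. Lemma 4 gives $u_\delta>0$ such that, on one set of full measure,
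$$\Lambda_y(u_\delta)=\delta y-\kappa(\theta_m)+\kappa(\theta_m-\delta)=\delta(y-m)+\tfrac12\delta^2V(m)+O(\delta^3). \tag{8}$$
The remainder does not depend on $y$.

We first show that $u_\delta\to0$. If $u_\delta\ge\varepsilon$ infinitely often, convexity gives $\Lambda_y(\varepsilon)\le(\varepsilon/u_\delta)\Lambda_y(u_\delta)\to0$ along that subsequence. Then $\mathbb E_me^{\varepsilon Z}\le1$ and $\mathbb E_mZ=0$, which force $Z=0$. This contradicts $\mathbb E_\mu Z<0$.

Let $e(y)$ and $q(y)$ be the conditional mean and variance of $Z$. Since $\Lambda_y$ is finite at a positive point,
$$\Lambda_y(u)=u\,e(y)+\tfrac12u^2q(y)+o(u^2)\qquad(u\downarrow0).$$
If affine functions converge at two distinct points, their coefficients converge. Dividing (8) by $u_\delta$ thus shows that $\delta/u_\delta$ has a finite limit $c$, and that $e(y)=c(y-m)$. In the same way,
$$q(y)=\lim_{\delta\to0}\frac{2(\Lambda_y(u_\delta)-u_\delta e(y))}{u_\delta^2}$$
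is affine. By (8), this affine function equals $c^2V(m)$ at $y=m$.

Now $e=s-xt$ and $q=\Sigma_{AA}-2x\Sigma_{AB}+x^2\Sigma_{BB}$, where $x=\phi(m)$. Using three values of $m$ shows that $s$, $t$ and $\Sigma$ are affine. Hence $\phi=s/t$ and $\phi'=D/t^2$, so $D\ne0$. Substituting $x=s(m)/t(m)$ and $c=s'-xt'=D/t(m)$ into $q(m)=c^2V(m)$ gives (7). ∎

**Lemma 6 (Law of the weights).** *If the scheme is unbiased, then $t$ is constant. If, in addition, the support of $\nu$ is unbounded, then the law of $B$ is the same for almost every $y$.*

*Proof.* The identity $s(m)=m\,t(m)$, with $s$ and $t$ affine, forces $t$ to be constant. Let
$$F_y(u,\lambda)=\log\mathbb E[e^{uA-\lambda B}\mid y].$$
By Lemma 4, for each $m$ the function $y\mapsto F_y(u,um)$ is almost everywhere affine for uncountably many $u$, since distinct $\mu$ give distinct $u$. For each rational $m$, keep countably many of these values, including one value $u_m$ and a sequence of distinct values converging in $(0,u_m)$. Let $\mathcal Y$ be a set of full measure on which all the retained identities hold and $\mathbb E[B\mid y]=t$.

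Take $y_1,y_2,y_3\in\mathcal Y$ and coefficients with $\sum_kc_k=\sum_kc_ky_k=0$. Put $F=\sum_kc_kF_{y_k}$. By analyticity, $F(u,um)=0$ for rational $m$ and $0<u<u_m$.

Fix a rational $m_0$. Because $B\ge0$, each $F_{y_k}$ is finite, and hence analytic, on the convex open set
$$O=\{(u,\lambda):0<u<u_{m_0},\ \lambda>um_0\}.$$
For rational $m>m_0$, the function $F$ vanishes on an initial piece of the ray $\lambda=um$, and therefore on all of this ray inside $O$. By continuity, $F$ vanishes on an open subset of $O$, and so on all of $O$.

Fix $\lambda>0$ and let $u\downarrow0$. For small $u$, we have $e^{uA-\lambda B}\le1+e^{u_{m_0}(A-m_0B)}$, so dominated convergence gives $F(0,\lambda)=0$. Thus $\log\mathbb E[e^{-\lambda B}\mid y]$ is affine on $\mathcal Y$. It lies in $[-\lambda t,0]$ by Jensen's inequality. Since $\mathcal Y$ is unbounded, it is constant in $y$, for every $\lambda>0$. ∎

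Finally, we prove Theorem 1.

*Proof.* By (7), $V$ is a polynomial of degree at most three on an interval, and hence on $M$ by analyticity.

(a) Here $t$ is constant and $s(m)=tm$. The cubic coefficient in (7) is then a multiple of the slope of $\Sigma_{BB}$. If $V$ had degree three, the support would be unbounded by [15]. Lemma 6 would then make this slope zero, a contradiction.

(b) Here $t$ is constant and $\Sigma_{AB}=\Sigma_{BB}=0$, so the right side of (7) is affine.

(c) Here $\Sigma_{AB}(y)=y\Sigma_{BB}(y)$ and $\Sigma_{AA}(y)=y^2\Sigma_{BB}(y)$ almost everywhere. Suppose that the support has at least three points. The first identity makes $\Sigma_{BB}$ constant, and the second makes it zero. Then $V=0$ by (7), which is impossible. ∎

## B Optimal Weighted Bootstrapping

### B.1 Proof for Proposition 1

In the first five rows, the ratio has a normal, gamma, beta, beta prime and inverse gamma law, respectively. We treat the last row.

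Given $\Gamma_t$, let $J_1,J_2,\dots$ be independent $\mathrm{Poisson}(2\Gamma_t)$ variables. Given these, let $Y_k$ and $Y_k'$ be independent gamma variables with shape $t+J_k$. Set
$$L_t=\sum_{k\ge1}\frac{Y_k-Y_k'}{\pi k}.$$
The series converges in $L^2$, with mean zero and variance $t$. It satisfies (2) because
$$\frac{\sinh\omega}{\omega}=\prod_{k\ge1}\Big(1+\frac{\omega^2}{\pi^2k^2}\Big),\qquad \omega\coth\omega-1=\sum_{k\ge1}\frac{2\omega^2}{\omega^2+\pi^2k^2}.$$
Additivity in $t$ follows from (2) and the additivity of gamma variables.

Let $t>0$. Averaging (2) over $\Gamma_t$ gives
$$\mathbb Ee^{i\omega(x\Gamma_t-L_t)}=(\cosh\omega-ix\sinh\omega)^{-t}=:\psi_t(\omega,x).$$
For $x=\tan\theta$, this equals $(\cos\theta/\cos(\theta+i\omega))^t$. It is therefore the characteristic function of the density $h_t(s)e^{\theta s}\cos^t\theta$, where $h_t$ is the continuous density with characteristic function $\cosh^{-t}\omega$ [14].

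By the Fourier inversion formula for distribution functions,
$$\mathbb P\Big(\frac{s+L_t+\xi}{\Gamma_t}\le x\Big)=\mathbb P(x\Gamma_t-L_t-\xi\ge s)=\frac12+\frac1\pi\int_0^\infty\frac{\mathrm{Im}\,[e^{-i\omega s}\psi_t(\omega,x)]}{\sinh\omega}\,d\omega .$$
We have $\partial_x\psi_t=it\sinh\omega\cdot\psi_{t+1}$ and $|\psi_{t+1}|\le\cosh^{-t-1}\omega$. We may thus differentiate under the integral, and the density of the ratio is
$$\frac t\pi\int_0^\infty\mathrm{Re}\,[e^{-i\omega s}\psi_{t+1}(\omega,x)]\,d\omega=t\,h_{t+1}(s)\,e^{s\arctan x}(1+x^2)^{-(t+1)/2}.$$
This is proportional to $f_{s,t}(x)\gamma(x)$. ∎

### B.2 Proof for Theorem 2

We need a version of the optimality of TS [2, 3] that allows samples outside the model.

**Lemma 7.** *Let $\phi:M\to\mathbb R$ be continuous and strictly increasing. Let $\Pi$ be a probability measure on an interval $\Phi\supset\phi(M)$ that gives positive mass to every open subinterval of $\phi(M)$. Let $g_x(y)>0$ satisfy $g_{\phi(m)}=p_m$. For $x\in\Phi$ to the left or right of $\phi(M)$, assume that $g_x(y)\le\liminf p_m(y)$ as $m$ tends to the corresponding end of $M$.*

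*Draw the sample of each arm from the law proportional to $\mathcal L_n(x)\Pi(dx)$, where $\mathcal L_n(x)=\prod_{i\le n}g_x(y_i)$. Then the algorithm is optimal, and under $P_\mu$ the sample tends to $\phi(\mu)$ in probability.*

*Proof.* Let arm 1 be a best arm, and fix $\mu_j<m<\mu_1$. Let $Q_{i,n}$ be the probability that the sample of arm $i$ exceeds $\phi(m)$, given its first $n$ rewards. The standard decomposition for algorithms that sample each arm from its own history ([20, Theorem 36.2]; see also [2, 10]) states that
$$\mathbb E[N_j(T)]\le1+\sum_{n<T}\mathbb E\Big[\frac1{Q_{1,n}}-1\Big]+\sum_{n<T}\mathbb P\Big(Q_{j,n}>\frac1T\Big). \tag{9}$$

*The first sum.* Fix $m<m_1<m_2<\mu_1$. For $\mu\le m$ and $m'\in[m_1,m_2]$, put $\delta=\theta_{\mu_1}-\theta_{m'}$. Then
$$\log\mathbb E_{\mu_1}\frac{p_\mu(y)}{p_{m'}(y)}=-\int_0^\delta\big[\kappa'(\theta_{m'}+z)-\kappa'(\theta_\mu+z)\big]dz\le-c,$$
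where
$$c=\int_0^{\theta_{\mu_1}-\theta_{m_2}}\big[\kappa'(\theta_{m_1}+z)-\kappa'(\theta_m+z)\big]dz>0.$$
Let $S=\phi([m_1,m_2])$. Using Fatou's lemma to the left of $\phi(M)$, we obtain $\mathbb E_{\mu_1}[g_x/g_{x'}]\le e^{-c}$ for all $x\le\phi(m)$ and $x'\in S$. By the Cauchy–Schwarz inequality,
$$\frac1{Q_{1,n}}-1\le\frac{\int_{x\le\phi(m)}\mathcal L_n\,d\Pi}{\int_S\mathcal L_n\,d\Pi}\le\frac1{\Pi(S)^2}\int_{x\le\phi(m)}\int_S\frac{\mathcal L_n(x)}{\mathcal L_n(x')}\,\Pi(dx')\Pi(dx).$$
The right side has expectation at most $e^{-cn}/\Pi(S)$. The first sum in (9) is thus bounded in $T$.

*The second sum.* Fix $0<\varepsilon<\mathrm{KL}(\mu_j,m)$, and suppose that the empirical mean of arm $j$ is within $\eta$ of $\mu_j$. For small $\eta$, the likelihood decreases over means above $m$. Together with the assumption on $g$, this gives $\mathcal L_n(x)\le\mathcal L_n(\phi(m))$ for all $x>\phi(m)$. By continuity, for small $\eta$ we also have
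$$\frac{\mathcal L_n(\phi(m))}{\mathcal L_n(\phi(m'))}\le e^{-n(\mathrm{KL}(\mu_j,m)-\varepsilon)}\qquad\text{whenever }|m'-\mu_j|<\eta.$$
Hence $Q_{j,n}\le Ce^{-n(\mathrm{KL}(\mu_j,m)-\varepsilon)}$ for a constant $C$. By Chernoff's bound, the probabilities that the empirical mean is not within $\eta$ of $\mu_j$ are summable. The second sum in (9) is therefore at most
$$\frac{\log T}{\mathrm{KL}(\mu_j,m)-\varepsilon}+O(1).$$
Letting $\varepsilon\downarrow0$ and $m\uparrow\mu_1$ proves optimality. The bound on $Q_{j,n}$ and its mirror image prove the convergence of the sample. ∎

We now prove Theorem 2.

*Proof.* The hypotheses of Lemma 7 are preserved by affine changes of the reward and the sample. It is thus enough to treat the families as listed, before dividing the weights by $r$.

In all twelve cases, $(s(y),t(y))$ lies in the range of Table 1 for every $y$ in the support, and $D=s't-st'$ is a positive constant. So $\phi=s/t$ is strictly increasing, with $\phi'=D/t^2$. The conditional second moments of $(A,B)$ are polynomials in $y$, so both standing assumptions hold. Substitution shows that $\phi(M)\subset\Phi$ and
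$$V(m)=\frac{t(m)^3\,v(\phi(m))}{D^2}.$$
Since $s(y)-t(y)\phi(m)=D(y-m)/t(m)$, equation (3) gives
$$\partial_m\log f_{s(y),t(y)}(\phi(m))=\frac{D^2(y-m)}{t(m)^3v(\phi(m))}=\frac{y-m}{V(m)}=\partial_m\log p_m(y).$$
Hence $g_x(y)=c(y)f_{s(y),t(y)}(x)$ satisfies $g_{\phi(m)}=p_m$ for a suitable $c(y)>0$. By Proposition 1, the law of $\tilde X$ is proportional to $\prod_ig_x(y_i)\,\Pi(dx)$, where $\Pi$ is the probability measure with density proportional to $f_{1,2}\,\gamma$.

Let $x\in\Phi$ lie to the right of $\phi(M)$. Then $s(m)-x\,t(m)<0$ on $M$. The support lies in the closure of $M$, so $s(y)-x\,t(y)\le0$ on the support. By (3), $g_x(y)$ is non-increasing in $x$ beyond $\sup\phi(M)$. This gives the bound required in Lemma 7, and the left side is symmetric. The scheme is therefore optimal.

For a quadratic family, $\phi(m)=m/r$ maps $M$ onto $\Phi$. Thus $r\tilde X$ is a posterior sample of the mean, under the image of $\Pi$ by $x\mapsto rx$. ∎

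## C Proof for Proposition 2

Fix $\beta$, and let $m_{\mathbf x}$ be the success probability at feature $\mathbf x$. For small $\varepsilon$, set $r_{e_1}=r_{e_2}=\varepsilon$ and $r_{e_1+e_2}=-\varepsilon$. Take data sets with $n$ observations at each feature, whose success fractions tend to $m_{\mathbf x}+r_{\mathbf x}$. Since $\sum_{\mathbf x}r_{\mathbf x}\mathbf x=0$, the maximum likelihood estimate $\hat\beta_n$ tends to $\beta$.

Write the parameter as $\hat\beta_n+h/\sqrt n$. By Laplace's method, the posterior law of $h$ tends to $N(0,H^{-1})$, where
$$H=\sum_{\mathbf x}m_{\mathbf x}(1-m_{\mathbf x})\,\mathbf x\mathbf x^\top.$$

The bootstrapped log-likelihood is concave in $h$. After subtracting its value at $h=0$, it equals $\langle h,W_n\rangle-\frac12h^\top Hh+o_P(1)$. By the central limit theorem, $W_n$ tends in law to $N(0,J)$, where
$$J=\sum_{\mathbf x}\big[(m_{\mathbf x}+r_{\mathbf x})\,q_{\mathbf x,1}(m_{\mathbf x})+(1-m_{\mathbf x}-r_{\mathbf x})\,q_{\mathbf x,0}(m_{\mathbf x})\big]\mathbf x\mathbf x^\top$$
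and $q_{\mathbf x,y}(m)=\mathrm{Var}(A-mB\mid\mathbf x,y)$. A concave process with such an expansion is maximized at $H^{-1}W_n+o_P(1)$ [21]. Equality with the posterior therefore requires $J=H$.

The three matrices $\mathbf x\mathbf x^\top$ are linearly independent, so each bracket in $J$ equals $m_{\mathbf x}(1-m_{\mathbf x})$. Varying $\varepsilon$ and then $\beta$ gives $q_{\mathbf x,0}(m)=m(1-m)$ for all $m\in(0,1)$. The left side is convex in $m$ and the right side is strictly concave, a contradiction. ∎
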